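\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,mathtools,amsthm,amssymb,geometry,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}

\begin{document}
\title{Sharp Finite-Sample Deviation Bounds for the Reconstruction of the
Coupling Parameters in a Curie-Weiss Model}
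\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The multi-group Curie-Weiss model describes both ferromagnets and
correlated voters. We study the probability that the maximum likelihood
estimator of its coupling parameters, calculated from $n$ observations of $M$
independent groups, falls where the large deviations rate function is at least
$r$. Ballesteros, Mena, Siri-J\'egousse, and Toth stated the bound
$2^{M}e^{-nr}$. We show that this bound fails whenever $M\geq2$, and for
$M\geq3$ we find the sharp one: for every $n$ and $r$, the worst case over all
group sizes and couplings equals
\[
(1+nr/M)^{M/2-1}\,(1+r/M)^{M/2}\,e^{-nr}
\]
up to a factor $C^{M}$, where $C$ is an absolute constant. For two groups, a
logarithmic gap remains. We also strengthen asymptotic normality to an
approximation with small relative error in the entire moderate deviations
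range, uniformly in the group sizes and through the critical point. For
interacting groups, we prove a bound with the optimal power of $nr$ which holds
for all coupling matrices and all sample sizes. As an application, we obtain
confidence regions for the optimal weights in a two-tier voting system.
\end{abstract}

\section{Introduction}

The Curie-Weiss model is the simplest spin system with a phase transition. All
pairs of spins interact with the same strength, and this symmetry has made a
detailed mathematical analysis possible (see \cite{Ellis}). If spins are read as
votes, the interaction strength becomes a measure of social cohesion. Versions
with several groups \cite{CG} describe populations such as a union of states,
in which the cohesion of a group affects the weight its representative should
receive in a common council \cite{Kirsch}. In these applications the groups are
very large and the number of recorded votes is modest. One therefore needs
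error bounds which hold at every sample size and do not deteriorate as the
population grows.

Our starting point is the article \cite{BMST} by Ballesteros, Mena,
Siri-J\'egousse, and Toth on $M$ independent groups of fixed sizes. Their main
result, Theorem 10, says that the maximum likelihood estimator
$\hat{\bbeta}_{\bN}$ of the coupling parameters $\bbeta$ is consistent and
asymptotically normal as the sample size $n$ diverges, and that it obeys a
large deviations principle with a rate function $\bJ$. The theorem also
contains one finite-sample assertion:
\begin{equation}
\IP\{\hat{\bbeta}_{\bN}\in K\}\leq2^{M}\exp\Bigl(-n\inf_{K}\bJ\Bigr)
\label{eq:claimed}
\end{equation}
for all $n$ and all closed sets $K$ which avoid $\bbeta$. The proof of
(\ref{eq:claimed}) given there treats a single group and is correct in that
case. We will see that the inequality does not extend to $M\geq2$, and we will
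determine what takes its place.

Later articles study estimators based on large population approximations
\cite{BNT1}, on subsets of the votes \cite{BNT2}, and, for two interacting
groups, on an approximate likelihood equation \cite{BFGT}. Estimation from one
observation of a growing population is treated in \cite{CoGi,CR}, and relative
error approximations for the magnetisation are proved in \cite{CFS,CP}.

The quantity $n\bJ(\hat{\bbeta}_{\bN})$ is a log-likelihood ratio, so our
problem is also related to Wilks' theorem \cite{Wilks}. For a fixed exponential
family of dimension $d$, tails of order $(nr)^{d/2-1}e^{-nr}$ are classical
away from the boundary of the parameter space (see \cite{ET,Kall,Wood}, and
\cite{Kour} for a uniform bound). The constants in those results depend on the
family, which in our case changes with the group sizes. Among finite-sample
results, Agrawal \cite{Agr} bounds the multinomial tail with a prefactor of
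order $(nr)^{d}$, and Chardon, Pathak, and Zhivotovskiy \cite{CPZ} determine
the worst-case quantiles in logistic regression up to constant factors.

The main result of this article is Theorem \ref{thm:main}. For $M\geq3$, it
gives matching upper and lower bounds for the worst-case deviation probability
at every sample size and every level. The upper bound makes no assumption on
the couplings or the group sizes. The answer is the classical expression
multiplied by $(1+r/M)^{M/2}$, a correction caused by near ties in large
groups. Proposition \ref{prop:normal} strengthens the consistency and normality
statements of \cite{BMST}, Proposition \ref{prop:fail} disproves
(\ref{eq:claimed}), and Theorem \ref{thm:inter} allows the groups to interact.

We use three classical tools: exponential tilting combined with the
Berry-Esseen theorem, in the tradition of Cram\'er and of Bahadur and Ranga Rao
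\cite{BR}; Esseen's bound on concentration functions \cite{Esseen}; and the
comparison of sums of maximised likelihoods with Fisher lengths, which comes
from universal coding \cite{Sht,Ris}. To these we add an estimate for the shape
of the distribution of the voting margin which holds at all temperatures, and a
dyadic decomposition which shows that tilting can be inefficient only on a
small part of the parameter space.

Section \ref{sec:model} defines the model, and Section \ref{sec:results}
introduces the estimator and states the results. These are proved in Sections
\ref{sec:props}, \ref{sec:main}, and \ref{sec:inter}. Section \ref{sec:weights}
gives the application to voting weights. The known theorems we rely on are
stated in the Appendix.

\section{The Curie-Weiss Model}\label{sec:model}

There are $M$ groups, of sizes $\bN=(N_{1},\ldots,N_{M})$, and
$\bar{N}\coloneqq\sum_{\lambda}N_{\lambda}$ voters in total. We always assume
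$N_{\lambda}\geq2$, since the coupling within a group of one voter is not
identifiable. Voter $i$ of group $\lambda$ casts the vote
$X_{\lambda i}\in\{-1,1\}$, and $S_{\lambda}\coloneqq\sum_{i}X_{\lambda i}$ is
the voting margin of the group.

\begin{defn}\label{def:model}
For a symmetric matrix $\Theta\in\IR^{M\times M}$, the \emph{Curie-Weiss model}
with coupling matrix $\Theta$ is the probability measure on
$\{-1,1\}^{\bar{N}}$ given by
\[
\IP_{\Theta,\bN}\{x\}\coloneqq Z_{\Theta,\bN}^{-1}\exp\Biggl(\frac12
\sum_{\lambda,\mu=1}^{M}\Theta_{\lambda\mu}
\frac{S_{\lambda}(x)S_{\mu}(x)}{\sqrt{N_{\lambda}N_{\mu}}}\Biggr),
\]
where $Z_{\Theta,\bN}$ is the partition function. If $\Theta$ is diagonal with
entries $\bbeta=(\beta_{1},\ldots,\beta_{M})$, we write $\IP_{\bbeta,\bN}$.
\end{defn}

The measure $\IP_{\bbeta,\bN}$ is the model of \cite{BMST}. It is the product
of the single-group measures $\IP_{\beta_{\lambda},N_{\lambda}}$, whose
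critical point is $\beta_{\lambda}=1$. We define $\IP_{\infty,N}$ and
$\IP_{-\infty,N}$ by continuity. They are uniform on the configurations which
maximise and minimise $|S|$, respectively.

\begin{notation}
The symbols $\IE$ and $\IV$ denote expectation and variance, and
$D(Q\|P)\coloneqq\sum_{x}Q\{x\}\ln(Q\{x\}/P\{x\})$ is the relative entropy.
The standard normal density and distribution function are $\varphi$ and $\Phi$,
and $\chi_{d}^{2}$ is a chi-squared variable with $d$ degrees of freedom. The
letters $c$ and $C$ stand for positive \emph{absolute} constants whose values
may change from line to line. The constants implied by $O(\cdot)$ are absolute
as well.
\end{notation}

\section{Maximum Likelihood Estimation of $\bbeta$}\label{sec:results}

\subsection{The Estimator and Its Rate Function}

We observe $n$ independent voting configurations and write $S_{\lambda}^{(t)}$
for the margins in the $t$-th one. The map
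$b\mapsto\IE_{b,N_{\lambda}}S_{\lambda}^{2}$ is an increasing homeomorphism
from $[-\infty,\infty]$ onto the convex hull of the range of $S_{\lambda}^{2}$
\cite[Proposition 20]{BMST}. Hence the following definition makes sense.

\begin{defn}
The \emph{maximum likelihood estimator}
$\hat{\bbeta}_{\bN}=(\hat{\beta}_{1},\ldots,\hat{\beta}_{M})\in[-\infty,\infty]^{M}$
is determined by
\[
\IE_{\hat{\beta}_{\lambda},N_{\lambda}}S_{\lambda}^{2}
=\frac1n\sum_{t=1}^{n}\bigl(S_{\lambda}^{(t)}\bigr)^{2},
\qquad\lambda=1,\ldots,M.
\]
Given the true parameter $\bbeta\in\IR^{M}$, we set
\[
J_{\lambda}(b)\coloneqq D(\IP_{b,N_{\lambda}}\|\IP_{\beta_{\lambda},N_{\lambda}}),
\qquad\bJ(\bb)\coloneqq\sum_{\lambda=1}^{M}J_{\lambda}(b_{\lambda}),
\qquad\Pi_{\bbeta,\bN}(n,r)\coloneqq\IP\{\bJ(\hat{\bbeta}_{\bN})\geq r\}.
\]
\end{defn}

The number $J_{\lambda}(b)$ is the Legendre transform of the cumulant
generating function of $S_{\lambda}^{2}$, evaluated at
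$\IE_{b,N_{\lambda}}S_{\lambda}^{2}$. So $\bJ$ is the rate function of
\cite{BMST}. It is continuous on $[-\infty,\infty]^{M}$ and vanishes only at
$\bbeta$. Every set $K$ satisfies
\[
\IP\{\hat{\bbeta}_{\bN}\in K\}\leq\Pi_{\bbeta,\bN}\Bigl(n,\inf_{K}\bJ\Bigr),
\]
with equality for the closed sets $K=\{\bJ\geq r\}$. Finding the best
inequality of the type (\ref{eq:claimed}) is therefore the same as estimating
$\Pi_{\bbeta,\bN}$.

For interacting groups, the maximum likelihood estimator of the probability
measure is the unique element $\hat{\IP}$ of the closure of
$\{\IP_{\Theta,\bN}\}_{\Theta}$ under which the expectation of each
$S_{\lambda}S_{\mu}$ equals its sample mean (see Theorem \ref{thm:closure}).

\subsection{Main Results of the Article}

The first result concerns the signed root of the likelihood ratio, a standard
statistic in higher order asymptotics \cite{BN86}. We set
\[
R_{\lambda}\coloneqq\operatorname{sgn}(\hat{\beta}_{\lambda}-\beta_{\lambda})
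\sqrt{2nJ_{\lambda}(\hat{\beta}_{\lambda})},\qquad
g_{\lambda}\coloneqq\max\{1,e^{2\beta_{\lambda}}/N_{\lambda}\}.
\]

\begin{prop}\label{prop:normal}
Let $\beta_{\lambda}\geq0$ and $z\geq0$, and suppose that
$\varepsilon\coloneqq(1+z)\sqrt{g_{\lambda}/n}\leq c$. Then, for both signs,
\[
\left|\frac{\IP\{\pm R_{\lambda}\geq z\}}{1-\Phi(z)}-1\right|\leq C\varepsilon.
\]
\end{prop}

As $b\to\beta_{\lambda}$, we have
$2J_{\lambda}(b)\sim(b-\beta_{\lambda})^{2}\,\IV S_{\lambda}^{2}/(4N_{\lambda}^{2})$,
so the proposition contains statements 1 and 2 of \cite[Theorem 10]{BMST}. Note
that $g_{\lambda}=1$ on the whole interval
$0\leq\beta_{\lambda}\leq\frac12\ln N_{\lambda}$. Some dependence on very large
couplings is unavoidable, because all observed votes are then likely to be
unanimous.

\begin{prop}\label{prop:fail}
For all $M\geq2$, all $\bN$, and all $\bbeta\geq0$,
\[
\sup_{n\in\IN,\,r>0}e^{nr}\,\Pi_{\bbeta,\bN}(n,r)=\infty.
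\]
If $M=2$ and $r=J_{1}(\infty)$, then
$\liminf_{n\to\infty}(\ln n)^{-1/2}e^{nr}\,\Pi_{\bbeta,\bN}(n,r)>0$.
\end{prop}

Thus (\ref{eq:claimed}) cannot be repaired by enlarging the constant. The
correct order is described by
\[
\Psi_{M}(n,r)\coloneqq\Bigl(1+\frac{nr}{M}\Bigr)^{M/2-1}
\Bigl(1+\frac{r}{M}\Bigr)^{M/2}e^{-nr}.
\]

\begin{thm}\label{thm:main}
The following statements hold for all $n\in\IN$ and all $r\geq0$.
\begin{enumerate}
\item For all $\bN$ and all $\bbeta\in\IR^{M}$,
\[
\Pi_{\bbeta,\bN}(n,r)\leq
\begin{cases}
C^{M}\,\Psi_{M}(n,r) & \textup{if }M\geq3,\\
C\bigl(r+\ln(2+n\min\{r,1\})\bigr)e^{-nr} & \textup{if }M=2.
\end{cases}
\]
\item For all $M$ and all $\bbeta\in(-\infty,1)^{M}$,
\[
\liminf_{\min_{\lambda}N_{\lambda}\to\infty}\Pi_{\bbeta,\bN}(n,r)\geq c^{M}\,\Psi_{M}(n,r).
\]
\item For all $M$, $\bN$, and $\bbeta\geq0$, if
$\varepsilon_{\lambda}\coloneqq\sqrt{g_{\lambda}(r+1/n)}\leq c$ for each
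$\lambda$, then
\[
\prod_{\lambda=1}^{M}(1-C\varepsilon_{\lambda})\leq
\frac{\Pi_{\bbeta,\bN}(n,r)}{\IP\{\chi_{M}^{2}\geq2nr\}}\leq
\prod_{\lambda=1}^{M}(1+C\varepsilon_{\lambda}).
\]
\end{enumerate}
In particular, for $M\geq3$,
$c^{M}\Psi_{M}(n,r)\leq\sup_{\bN,\,\bbeta>0}\Pi_{\bbeta,\bN}(n,r)\leq C^{M}\Psi_{M}(n,r)$.
\end{thm}

\begin{rem}
The single-group case of (\ref{eq:claimed}), together with Lemma
\ref{lem:replace} below, gives
$\Pi_{\bbeta,\bN}(n,r)\leq2^{M}e^{-nr}\sum_{j<M}(nr)^{j}/j!$. Theorem
\ref{thm:main} lowers the power of $n$ from $M-1$ to the optimal $M/2-1$. For
$M=2$, our answer is incomplete: at any fixed $r>0$, the worst-case prefactor
has order between $\sqrt{\ln n}$ and $\ln n$, and we do not determine it
exactly. We have not computed numerical values for $c$ and $C$.
\end{rem}

Our last result removes the assumption of independent groups.

\begin{thm}\label{thm:inter}
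Let $M\geq2$ and $d\coloneqq M(M+1)/2$, and let the sample be drawn from
$\IP_{\Theta,\bN}$.
\begin{enumerate}
\item For all $\bN$, all symmetric $\Theta$, all $n\in\IN$, and all $r\geq0$,
\[
\IP\{D(\hat{\IP}\|\IP_{\Theta,\bN})\geq r\}\leq\bar{N}^{CM^{4}}(1+nr)^{d/2-1}e^{-nr}.
\]
\item For no fixed $\bN$ and $\Theta$ can the exponent $d/2-1$ be lowered,
whatever the constant in front.
\item If $\Theta=0$, all $N_{\lambda}$ equal $N$, and $n=\lfloor M/2\rfloor$,
then every sample satisfies
$nD(\hat{\IP}\|\IP_{\Theta,\bN})\geq\frac12\lfloor M^{2}/4\rfloor\ln N$.
\end{enumerate}
\end{thm}

By statement 3, the constant in statement 1 must grow like a power of the
population size, in contrast to the case of independent groups. We do not claim
that the power $CM^{4}$ is optimal.

\section{Proof of Propositions \ref{prop:normal} and \ref{prop:fail}}\label{sec:props}

Whenever only one group is involved, we drop $\lambda$ and $N$ from the
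subscripts. We write $\IP_{b}$ also for the law of a sample with parameter $b$,
and we set
\[
Y\coloneqq\frac{S^{2}}{2N},\qquad W\coloneqq\sum_{t=1}^{n}Y^{(t)},\qquad
\psi(b)\coloneqq\ln Z_{b,N},\qquad I(b)\coloneqq\psi''(b)=\IV_{b}Y.
\]
The \emph{Fisher distance} between $a,b\in[-\infty,\infty]$ is
$\rho(a,b)\coloneqq|\int_{a}^{b}\sqrt{I(t)}\,\mathrm{d}t|$. We have
$J'(b)=(b-\beta)I(b)$ and
\begin{equation}
nJ(\hat{\beta})=\sup_{t\in\IR}\bigl\{(t-\beta)W-n(\psi(t)-\psi(\beta))\bigr\}.
\label{eq:sup}
\end{equation}
For finite $b$, the density of the sample law $\IP_{\beta}$ with respect to
$\IP_{b}$ is $\exp(-nJ(b)-(b-\beta)(W-\IE_{b}W))$. Hence
\begin{align}
\IP_{\beta}\{\hat{\beta}=b\}&=e^{-nJ(b)}\,\IP_{b}\{\hat{\beta}=b\},\label{eq:atom}\\
\IP_{\beta}\{\hat{\beta}\geq b\}&=e^{-nJ(b)}\,
\IE_{b}\bigl[e^{-(b-\beta)(W-\IE_{b}W)};\,W\geq\IE_{b}W\bigr],\label{eq:tilt}
\end{align}
and (\ref{eq:tilt}) also holds with both signs $\geq$ reversed. Identity
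(\ref{eq:atom}) remains true for $b=\pm\infty$, because $e^{-J(\pm\infty)}$ is
the $\IP_{\beta}$-probability of the corresponding extreme value of $|S|$.

The next lemma is the reason why our constants do not depend on $N$ or the
temperature. It says that $Y$ always fluctuates on a single scale $h$, and that
it does so with a probability of order $\eta$ which is small only near the two
ends of the parameter space.

\begin{lem}\label{lem:shape}
For all $N\geq2$ and $b\in\IR$, there are $h>0$ and $\eta\in(0,1)$ with the
following properties.
\begin{enumerate}
\item If $Y'$ is an independent copy of $Y$, then
$\IP_{b}\{|Y-Y'|\geq2h/9\}\geq c\eta$. In particular, $I(b)\geq c\eta h^{2}$.
\item If $|t-b|\leq1/(16h)$, then $\IE_{t}|Y-\IE_{t}Y|^{j}\leq C\eta h^{j}$ for
$j=2,3$.
\item If $\eta<1/3$, then $\min\{\rho(b,-\infty),\rho(b,\infty)\}\leq C\sqrt{\eta}$.
\item If $b\geq0$, then $\eta\geq c\min\{1,Ne^{-2b}\}$.
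\end{enumerate}
\end{lem}

\begin{proof}
The variable $|S|$ takes the values $s\in\{\kappa,\kappa+2,\ldots,N\}$, where
$\kappa\in\{0,1\}$. Put $y(s)\coloneqq s^{2}/(2N)$, let $s_{0}$ maximise
$v(s)\coloneqq\binom{N}{(N+s)/2}e^{by(s)}$, and define
\[
f(s)\coloneqq\ln\frac{v(s_{0})}{v(s)}\geq0,\qquad u(s)\coloneqq|y(s)-y(s_{0})|.
\]
There is a normalising constant $Z$ such that $\IP_{b}\{|S|=s\}$ equals
$2e^{-f(s)}/Z$ for $s>0$ and $e^{-f(s)}/Z$ for $s=0$. The gaps
$y(s+2)-y(s)=2(s+1)/N$ differ from their neighbours by a factor of at most 3.
The slope
\begin{equation}
\frac{f(s+2)-f(s)}{y(s+2)-y(s)}=\frac{N}{s+1}\operatorname{artanh}\frac{s+1}{N+1}-b
\label{eq:slope}
\end{equation}
increases with $s$. So $f$ is a convex function of $y$, and $f(s)/u(s)$ does
not decrease as $s$ moves away from $s_{0}$ in either direction.

Let $\Delta\coloneqq\min_{s\neq s_{0}}f(s)$, and let $s_{1}$ maximise $u$
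subject to $f(s_{1})\leq\Delta+1$. We set
\[
h\coloneqq u(s_{1}),\qquad k\coloneqq\frac{|s_{1}-s_{0}|}{2}\geq1,\qquad
\omega\coloneqq e^{-\Delta},\qquad\eta\coloneqq\frac{\omega k}{1+\omega k}.
\]
We claim that
\begin{equation}
f(s)\geq\Delta-1+\frac{u(s)}{4h},\qquad s\neq s_{0}.\label{eq:growth}
\end{equation}
This is clear if $u(s)\leq4h$. Otherwise, let $s'$ be the first point on the
way from $s_{0}$ to $s$ with $u(s')>h$. The gap ending at $s'$ is adjacent to a
gap of length at most $h$: either the preceding gap or, if $s'$ is a neighbour
of $s_{0}$, the first gap in the direction of $s_{1}$. Thus $u(s')\leq4h$. As
$f(s')>\Delta+1$, convexity gives $f(s)\geq(\Delta+1)u(s)/(4h)$, which implies
(\ref{eq:growth}).

If $|s-s_{0}|=2\ell\geq2k$, then
$s+s_{0}\geq\max\{s_{0},2\ell\}\geq(s_{0}+s_{1})/3$, and so
$u(s)\geq h\ell/(3k)$. With (\ref{eq:growth}), we obtain
\begin{equation}
\sum_{s\neq s_{0}}e^{-f(s)+u(s)/(8h)}\leq
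2e\omega\Bigl(k+\sum_{\ell\geq k}e^{-\ell/(24k)}\Bigr)\leq C\omega k.
\label{eq:sum}
\end{equation}
Since $f\leq\Delta+1$ between $s_{0}$ and $s_{1}$, it follows that
$1+\omega k/e\leq Z\leq C(1+\omega k)$. We now turn to the four statements.
\begin{enumerate}
\item Among the points from $s_{0}$ to $s_{1}$, let $B_{0}$ and $B_{1}$ consist
of those within distance $2k/3$ of $s_{0}$ and of $s_{1}$, respectively. Both
sets have $\lfloor k/3\rfloor+1\geq k/3$ elements. Therefore
\[
\IP_{b}\{|S|\in B_{0}\}\geq\frac{\max\{1,\omega k/(3e)\}}{Z}\geq c,\qquad
\IP_{b}\{|S|\in B_{1}\}\geq\frac{\omega k}{3eZ}\geq c\eta.
\]
For $s\in B_{0}$ and $s'\in B_{1}$, we have $|s-s'|\geq|s_{0}-s_{1}|/3$ and
$s+s'\geq2\min\{s_{0},s_{1}\}+4k/3\geq\frac23(s_{0}+s_{1})$. Hence
$|y(s)-y(s')|\geq2h/9$.

\item Put $U\coloneqq Y-y(s_{0})$. Then
$\IE_{t}|U|^{j}=\IE_{b}[|U|^{j}e^{(t-b)U}]/\IE_{b}e^{(t-b)U}$. By
(\ref{eq:sum}), the numerator is at most $C\eta h^{j}$. The denominator is at
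least $e^{-1/16}\IP_{b}\{|S|\in B_{0}\}\geq c$. Centring costs a factor of at
most $2^{j}$.

\item If $\eta<1/3$, then $\omega k<1/2$ and $\Delta>\ln2$. Suppose that
$\kappa<s_{0}<N$. Then $b>0$ by (\ref{eq:slope}), and with
$j\coloneqq(N+s_{0})/2$ we reach the contradiction
\[
2\Delta\leq f(s_{0}-2)+f(s_{0}+2)=\ln\frac{(j+1)(N-j+1)}{j(N-j)}-\frac{4b}{N}\leq\ln4.
\]
So $s_{0}\in\{\kappa,N\}$, and its only neighbour $s'$ has $f(s')=\Delta$. By
convexity, $\Delta+1\geq f(s_{1})\geq\Delta h/u(s')$. Hence $u(s)\geq h/3$ for
all $s\neq s_{0}$. Let $t\geq b$ if $s_{0}=N$, and $t\leq b$ if $s_{0}=\kappa$.
By (\ref{eq:sum}),
\[
I(t)\leq\IE_{t}U^{2}\leq2\sum_{s\neq s_{0}}u(s)^{2}e^{-f(s)-|t-b|u(s)}
\leq C\eta h^{2}e^{-|t-b|h/3}.
\]
We take the square root and integrate over $t$.

\item We may assume $\eta<1/3$, so that $\eta\geq\omega/2$ and
$s_{0}\in\{\kappa,N\}$. If $s_{0}=\kappa$, then
$\omega\geq(N-\kappa)/(N+\kappa+2)\geq1/3$. If $s_{0}=N$, then
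$\omega=Ne^{-2b(N-1)/N}\geq Ne^{-2b}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
We treat the upper tail; the argument for the lower tail is the same. Take $h$
and $\eta$ from Lemma \ref{lem:shape} at the point $\beta$. By its statement 4,
$(1+z)/\sqrt{n\eta}\leq C\varepsilon$. As $I'(t)=\IE_{t}(Y-\IE_{t}Y)^{3}$,
statements 1 and 2 give, for $|t-\beta|\leq1/(16h)$,
\[
I(t)=I(\beta)\bigl(1+O(h|t-\beta|)\bigr),\qquad
2J(t)=I(\beta)(t-\beta)^{2}\bigl(1+O(h|t-\beta|)\bigr).
\]
We have $I(\beta)\geq c\eta h^{2}$. So, if $\varepsilon$ is small enough, there
is a $b\geq\beta$ with $2nJ(b)=z^{2}$ and $h(b-\beta)\leq C\varepsilon$. It
satisfies
\[
I(b)\geq c\eta h^{2},\qquad
\zeta\coloneqq(b-\beta)\sqrt{nI(b)}=z(1+O(\varepsilon)),\qquad
\{R\geq z\}=\{\hat{\beta}\geq b\}.
\]
By Theorem \ref{thm:BE} and statement 2 of the lemma, the distribution function
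of $(W-\IE_{b}W)/\sqrt{nI(b)}$ under $\IP_{b}$ is within $C/\sqrt{n\eta}$ of
$\Phi$. The function $v\mapsto e^{-\zeta v}\mathbf{1}_{\{v\geq0\}}$ has total
variation at most 2. Hence (\ref{eq:tilt}) yields
\[
\IP_{\beta}\{R\geq z\}=e^{-z^{2}/2}\Bigl(m(\zeta)+O\bigl(1/\sqrt{n\eta}\bigr)\Bigr),
\qquad m(\zeta)\coloneqq\int_{0}^{\infty}e^{-\zeta v}\varphi(v)\,\mathrm{d}v.
\]
Since $m(\zeta)$ decreases and $\zeta m(\zeta)$ increases in $\zeta$, we have
$m(\zeta)=m(z)(1+O(\varepsilon))$. The claim follows from $m(z)\geq c/(1+z)$
and $e^{-z^{2}/2}m(z)=1-\Phi(z)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The $R_{\lambda}$ are independent, and by Proposition \ref{prop:normal} they
are asymptotically standard normal. For $M\geq3$ and $x>0$, we therefore have
\[
\lim_{n\to\infty}e^{x}\,\Pi_{\bbeta,\bN}(n,x/n)=e^{x}\,\IP\{\chi_{M}^{2}\geq2x\}
\geq\frac{x^{M/2-1}}{\Gamma(M/2)},
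\]
which is unbounded in $x$.

Now let $M=2$ and $r=J_{1}(\infty)$, and let $n$ be large. The constants $c'$
and $C'$ may depend on $\bN$ and $\bbeta$. The variable
$U\coloneqq(N_{1}^{2}-S_{1}^{2})/(4N_{1}-4)$ equals 0 with probability
$p_{0}=e^{-r}$, equals 1 with some probability $p_{1}>0$, and is otherwise at
least $4/3$. For $1\leq k\leq n^{1/4}$, let $E_{k}$ be the event that $k$
observations have $U=1$ and all others have $U=0$. Put
$\theta\coloneqq\ln(kp_{0}/(np_{1}))<0$. Then
\[
\IE e^{\theta U}\leq p_{0}+p_{1}e^{\theta}+e^{4\theta/3}\leq p_{0}\bigl(1+(k+C')/n\bigr).
\]
As $U$ is an affine function of $S_{1}^{2}$, (\ref{eq:sup}) shows that on
$E_{k}$,
\[
nJ_{1}(\hat{\beta}_{1})\geq\theta k-n\ln\IE e^{\theta U}\geq nr-y_{k},\qquad
y_{k}\coloneqq k(1-\theta)+C'.
\]
We have $1\leq y_{k}\leq C'k\ln n=o(n)$. Stirling's formula and Proposition
\ref{prop:normal} give
\[
\IP(E_{k})=\binom{n}{k}p_{1}^{k}p_{0}^{n-k}\geq\frac{c'e^{y_{k}-nr}}{\sqrt{k}},\qquad
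\IP\{nJ_{2}(\hat{\beta}_{2})\geq y_{k}\}\geq\frac{c'e^{-y_{k}}}{\sqrt{k\ln n}}.
\]
The events $E_{k}$ are disjoint and independent of the second group. Thus
\[
\Pi_{\bbeta,\bN}(n,r)\geq\frac{c'e^{-nr}}{\sqrt{\ln n}}\sum_{k\leq n^{1/4}}\frac1k
\geq c'\sqrt{\ln n}\,e^{-nr}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We begin with three lemmas about a single group with an arbitrary parameter
$\beta\in\IR$. For $b\in[-\infty,\infty]$, we define
\[
\delta(b)\coloneqq\min\{1,\rho(b,\beta),\rho(b,-\infty),\rho(b,\infty)\},\qquad
\sigma(b)\coloneqq1+\sqrt{n}\,\delta(b).
\]
The first lemma improves the Chernoff bound by the factor $\sigma(b)$.

\begin{lem}\label{lem:tail}
If $b\geq\beta$, then $\IP_{\beta}\{\hat{\beta}\geq b\}\leq Ce^{-nJ(b)}/\sigma(b)$.
If $b\leq\beta$, the same bound holds for $\IP_{\beta}\{\hat{\beta}\leq b\}$.
\end{lem}

\begin{proof}
For $b\in\{\beta,-\infty,\infty\}$, we have $\sigma(b)=1$, and the claim is
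trivial or follows from (\ref{eq:atom}). For other $b$, take $h$ and $\eta$
from Lemma \ref{lem:shape} at the point $b$. By its statement 1,
\[
V\coloneqq\IE_{b}\min\{1,(b-\beta)^{2}(Y-Y')^{2}\}\geq c\eta\min\{1,h^{2}(b-\beta)^{2}\}.
\]
If $|b-\beta|\leq1/(16h)$, then statement 2 gives
$\rho(b,\beta)\leq C\sqrt{\eta}\,h|b-\beta|\leq C\sqrt{V}$. Otherwise
$V\geq c\eta$, and $\delta(b)\leq C\sqrt{\eta}$ by statement 3 or by
$\delta\leq1$. So $\delta(b)\leq C\sqrt{V}$ in both cases.

Put $U\coloneqq(b-\beta)(W-\IE_{b}W)$. By (\ref{eq:tilt}), the probability in
question is $e^{-nJ(b)}$ times
\[
\IE_{b}[e^{-U};U\geq0]\leq\sum_{j\geq0}e^{-j}\,\IP_{b}\{j\leq U<j+1\}
\leq C\min\{1,(nV)^{-1/2}\}\leq\frac{C}{\sigma(b)},
\]
where the second inequality is Theorem \ref{thm:esseen}.
\end{proof}

The second lemma will show that the points where $\sigma$ is small carry little
weight. It is a finite-sample form of the relation between the Shtarkov sum
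\cite{Sht} and the Fisher length \cite{Ris}.

\begin{lem}\label{lem:sht}
For $-\infty\leq a\leq a'\leq\infty$, we have
$\sum_{b\in[a,a']}\IP_{b}\{\hat{\beta}=b\}\leq1+\sqrt{n}\,\rho(a,a')$.
\end{lem}

\begin{proof}
Only finitely many terms are non-zero. The derivative of
$t\mapsto\IP_{t}\{\hat{\beta}=b\}$ is $\IE_{t}[W-\IE_{t}W;\hat{\beta}=b]$, so
\[
\IP_{b}\{\hat{\beta}=b\}\leq\IP_{a}\{\hat{\beta}=b\}
+\int_{a}^{a'}\IE_{t}\bigl[|W-\IE_{t}W|;\hat{\beta}=b\bigr]\,\mathrm{d}t.
\]
We sum over $b$ and use $\IE_{t}|W-\IE_{t}W|\leq\sqrt{nI(t)}$.
\end{proof}

\begin{lem}\label{lem:dyadic}
Let $0<\tau\leq1/2$ and $L\coloneqq(\tau+1/n)^{-1/2}$. The sequence
\[
\nu(j)\coloneqq e^{(1-\tau)j}\,\IP_{\beta}\{\lfloor nJ(\hat{\beta})\rfloor=j\},
\qquad j=0,1,2,\ldots,
\]
is a sum $\nu_{*}+\sum_{i\geq0,\,2^{i}<L}\nu_{i}$ of non-negative sequences with
\begin{equation}
\|\nu_{i}\|_{1}\leq C2^{i},\qquad\|\nu_{i}\|_{\infty}\leq C2^{-i},\qquad
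\nu_{*}(j)\leq Ce^{-\tau j}/L.\label{eq:pieces}
\end{equation}
Consequently, $\|\nu\|_{1}\leq C\tau^{-1}/L$ and $\|\nu\|_{3/2}\leq C\tau^{-2/3}/L$.
\end{lem}

\begin{proof}
Let $G_{*}\coloneqq\{\sigma\geq L\}$ and
$G_{i}\coloneqq\{2^{i}\leq\sigma<2^{i+1}\}\setminus G_{*}$. We define $\nu_{*}$
and $\nu_{i}$ by adding the condition $\hat{\beta}\in G_{*}$ or
$\hat{\beta}\in G_{i}$ to the event in $\nu(j)$.

Fix $j$ and one of these sets $G$. Consider the possible values $b\in G$ of
$\hat{\beta}$ with $\lfloor nJ(b)\rfloor=j$. On each side of $\beta$, we apply
Lemma \ref{lem:tail} to the one closest to $\beta$. This gives the second and
third bounds in (\ref{eq:pieces}).

On $G_{i}$, we have $\sigma<L<\sqrt{n}$ and thus $\delta<1$. So $G_{i}$ is
covered by the three intervals of points within Fisher distance
$2^{i+1}/\sqrt{n}$ of $\beta$, $-\infty$, and $\infty$. By (\ref{eq:atom}) and
Lemma \ref{lem:sht},
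\[
\|\nu_{i}\|_{1}\leq\sum_{b\in G_{i}}\IP_{b}\{\hat{\beta}=b\}\leq C2^{i}.
\]
Finally,
$\|\nu_{i}\|_{3/2}\leq\|\nu_{i}\|_{1}^{2/3}\|\nu_{i}\|_{\infty}^{1/3}\leq C2^{i/3}$.
Summing over the pieces, we obtain $\|\nu\|_{1}\leq C(L+\tau^{-1}/L)$ and
$\|\nu\|_{3/2}\leq C(L^{1/3}+\tau^{-2/3}/L)$. In both bounds the second term
dominates, because $L^{2}\leq1/\tau$.
\end{proof}

One more lemma transfers tail comparisons from single groups to their sum.

\begin{lem}\label{lem:replace}
Let $\xi_{1},\ldots,\xi_{M},\xi_{1}',\ldots,\xi_{M}'$ be independent and
non-negative. Suppose that
$\IP\{\xi_{\lambda}\geq y\}\leq a_{\lambda}\IP\{\xi_{\lambda}'\geq y\}$ for all
$y\leq x$ and all $\lambda$. Then
$\IP\{\sum_{\lambda}\xi_{\lambda}\geq x\}\leq\bigl(\prod_{\lambda}a_{\lambda}\bigr)\IP\{\sum_{\lambda}\xi_{\lambda}'\geq x\}$.
\end{lem}

\begin{proof}
We replace the variables one at a time. At each step we condition on the sum
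$T\geq0$ of the other variables and use the hypothesis with $y=x-T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We write $x\coloneqq nr$ and $\ell\coloneqq1+x/M$.
\begin{enumerate}
\item Let $\nu^{1},\ldots,\nu^{M}$ be the sequences of Lemma \ref{lem:dyadic}
for the $M$ groups, with $\tau\coloneqq1/(2\ell)$. Then $\tau x\leq M/2$ and
\begin{equation}
\frac{1}{\tau L^{2}}=1+\frac2n+\frac{2r}{M}\leq3\Bigl(1+\frac rM\Bigr).\label{eq:tauL}
\end{equation}
If $n\bJ(\hat{\bbeta}_{\bN})\geq x$, then
$\sum_{\lambda}\lfloor nJ_{\lambda}(\hat{\beta}_{\lambda})\rfloor>x-M$. By
independence,
\begin{equation}
\Pi_{\bbeta,\bN}(n,r)\leq\sum_{j>x-M}e^{-(1-\tau)j}(\nu^{1}*\cdots*\nu^{M})(j)
\leq C^{M}e^{-x}\,\|\nu^{1}*\cdots*\nu^{M}\|_{\infty}.\label{eq:conv}
\end{equation}
Let $M\geq3$. The inequalities of H\"older and Young give
\[
\|\nu^{1}*\nu^{2}*\nu^{3}\|_{\infty}\leq\|\nu^{1}*\nu^{2}\|_{3}\|\nu^{3}\|_{3/2}
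\leq\|\nu^{1}\|_{3/2}\|\nu^{2}\|_{3/2}\|\nu^{3}\|_{3/2}.
\]
For the other $M-3$ factors we use the $\ell^{1}$ norm. Hence
\[
\|\nu^{1}*\cdots*\nu^{M}\|_{\infty}\leq C^{M}\tau^{1-M}L^{-M}
=C^{M}\tau^{1-M/2}(\tau L^{2})^{-M/2},
\]
and (\ref{eq:tauL}) and (\ref{eq:conv}) yield the claim.

Let $M=2$. By (\ref{eq:pieces}),
$\|\nu_{i}^{1}*\nu_{i'}^{2}\|_{\infty}\leq C2^{-|i-i'|}$, and these terms add up
to at most $C\ln(2+L)$. The remaining terms contribute at most
\[
\|\nu_{*}^{1}\|_{\infty}\|\nu^{2}\|_{1}+\|\nu^{1}\|_{1}\|\nu_{*}^{2}\|_{\infty}
\leq\frac{C}{\tau L^{2}}\leq C(1+r).
\]
The claim follows from $L^{2}\leq\min\{2+nr,n\}$.

\item Consider one group with $\beta<1$, and let $N\to\infty$ with $n$ fixed.
Let $\zeta$ be standard normal. Under $\IP_{0}$, the variable $Y$ converges in
distribution to $\zeta^{2}/2$, and for $0\leq t<1$,
\[
\IE_{0}e^{tY}=\IE\cosh^{N}\bigl(\zeta\sqrt{t/N}\bigr)\leq\IE e^{t\zeta^{2}/2}=(1-t)^{-1/2}.
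\]
By uniform integrability, $\psi(t)-N\ln2\to-\frac12\ln(1-t)$ for every $t<1$.
The convergence of moment generating functions shows that, under $\IP_{\beta}$,
the variable $(1-\beta)W$ converges in distribution to a gamma variable $G$
with shape $a\coloneqq n/2$ and scale 1. By Skorokhod's representation, we may
assume almost sure convergence. Then (\ref{eq:sup}) gives
\[
\liminf_{N\to\infty}nJ(\hat{\beta})\geq
\sup_{t<1}\Bigl\{\frac{t-\beta}{1-\beta}G+a\ln\frac{1-t}{1-\beta}\Bigr\}
=a\,\phi\Bigl(\ln\frac Ga\Bigr)\eqqcolon\Xi,
\]
where $\phi(z)\coloneqq e^{z}-1-z$. By Fatou's lemma, the limit inferior in
statement 2 is at least $\IP\{\Xi_{1}+\cdots+\Xi_{M}>x\}$, for independent
copies $\Xi_{\lambda}$ of $\Xi$.

The density of $\ln(G/a)$ is $a^{a}e^{-a}\Gamma(a)^{-1}e^{-a\phi(z)}$, which is
at least $c\sqrt{a}\,e^{-a\phi(z)}$ by Stirling's formula. The function $\phi$
maps $(-\infty,0)$ bijectively onto $(0,\infty)$. On this half-line,
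$|\phi'|\leq\min\{1,\sqrt{2\phi}\}$, because $2\phi-(\phi')^{2}$ vanishes at 0
and has derivative $-2(\phi')^{2}$. Therefore the density of $\Xi$ at $\xi>0$
is at least
\[
c\,(1/\xi+1/n)^{1/2}e^{-\xi}.
\]
Consider the set of all $(\xi_{1},\ldots,\xi_{M})$ with
\[
0<\xi_{1},\ldots,\xi_{M-1}<\ell,\qquad
0<\xi_{M}-\max\{0,x-\xi_{1}-\cdots-\xi_{M-1}\}<1.
\]
It has volume $\ell^{M-1}$. On it, $x<\sum_{\lambda}\xi_{\lambda}\leq x+M$ and
$\xi_{M}\leq M\ell$. Hence
\[
\IP\{\Xi_{1}+\cdots+\Xi_{M}>x\}\geq c^{M}\ell^{M-1}(1/\ell+1/n)^{M/2}e^{-x}
\geq c^{M}\Psi_{M}(n,r),
\]
where we used $\ell/n\geq r/M$. For later use, we note that the same
integration applied to the density $(\pi\xi)^{-1/2}e^{-\xi}$ of
$\chi_{1}^{2}/2$ gives
\begin{equation}
\IP\{\chi_{M}^{2}\geq2x\}\geq c^{M}(1+x/M)^{M/2-1}e^{-x}.\label{eq:chi}
\end{equation}

\item For $0<y\leq x$, we have
$(1+\sqrt{2y})\sqrt{g_{\lambda}/n}\leq\sqrt3\,\varepsilon_{\lambda}$. By
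Proposition \ref{prop:normal}, the ratio of
$\IP\{nJ_{\lambda}(\hat{\beta}_{\lambda})\geq y\}=\IP\{|R_{\lambda}|\geq\sqrt{2y}\}$
to $\IP\{\chi_{1}^{2}/2\geq y\}$ lies between $1-C\varepsilon_{\lambda}$ and
$1+C\varepsilon_{\lambda}$. For $y\leq0$, it equals 1. We choose $c$ so small
that $C\varepsilon_{\lambda}<1$ and apply Lemma \ref{lem:replace} in both
directions.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem \ref{thm:inter}}\label{sec:inter}

When the groups interact, the convolution argument is not available, and we
count lattice points instead. Let
$\bY\coloneqq(S_{\lambda}S_{\mu})_{\lambda\leq\mu}\in\IZ^{d}$. Let $A$ be its
range, $p$ its law under $\IP_{\Theta,\bN}$, and $\bW$ its sum over the sample.
The functions $S_{\lambda}^{2}-N_{\lambda}$ and $S_{\lambda}S_{\mu}$,
$\lambda<\mu$, are non-zero, centred, and orthogonal under the uniform measure.
So $A$ affinely spans $\IR^{d}$. Note that $d\geq3$.

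In this section, $B$ denotes a quantity of the form $\bar{N}^{CM^{2}}$, which
may change from line to line. Both $|A|\leq(\bar{N}+1)^{M}$ and
$E\coloneqq d!\,(2\bar{N}^{2})^{d}$ are at most $B$.

Fix a possible value $w$ of $\bW$. Let $q$, $\theta$, and $A'$ be given by
Theorem \ref{thm:closure} for the mean $w/n$, let $Q$ be the law of $n$
independent draws from $q$, and put $F(w)\coloneqq nD(q\|p)$. Given $\bY$, the
configuration is uniformly distributed under every measure of the model. Hence
$nD(\hat{\IP}\|\IP_{\Theta,\bN})=F(\bW)$. A sample with sum $w$ lies entirely in
$A'$, so
\begin{equation}
\IP\{\bW=w\}=e^{-F(w)}Q\{\bW=w\}.\label{eq:atom2}
\end{equation}
Suppose that $a,a'\in A'$ and that $w'=w+u(a-a')$ is another possible value.
Its measure $q'$ is supported in $A'$, and therefore
\begin{equation}
F(w')=nD(q'\|q)+F(w)+\langle\theta,w'-w\rangle\geq F(w)+u\langle\theta,a-a'\rangle.
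\label{eq:subgrad}
\end{equation}

We attach a basis to $w$, breaking ties by a fixed rule. Let $a_{0}$ maximise
$q_{a}$ over $A$. For $i=1,\ldots,d$, let $a_{i}$ maximise $q_{a}$ among the
points of $A$ outside the affine hull of $a_{0},\ldots,a_{i-1}$. Put
$v_{i}\coloneqq a_{i}-a_{0}$ and $m_{i}\coloneqq nq_{a_{i}}$, so that
$m_{1}\geq\cdots\geq m_{d}$. We have $1\leq|\det(v_{1},\ldots,v_{d})|\leq E$.
Write $a-a_{0}=\sum_{i}c_{ai}v_{i}$ for $a\in A$. Cramer's rule and the choice
of $a_{i}$ show that
\begin{equation}
|c_{ai}|\leq E,\qquad\textup{and}\qquad c_{ai}\neq0\ \textup{ implies }\ nq_{a}\leq m_{i}.
\label{eq:greedy}
\end{equation}
The counterpart of the factor $\sigma$ from Section \ref{sec:main} is
\[
\sigma\coloneqq1+\max_{i}\sqrt{m_{i}}\min\{1,|\gamma_{i}|\},\qquad
\gamma_{i}\coloneqq\langle\theta,v_{i}\rangle.
\]

\begin{lem}\label{lem:local}
We have $Q\{\bW=w\}\leq d^{d/2}\prod_{i}(1+m_{i})^{-1/2}$ and
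$\sigma\leq1+6\sqrt{F(w)}$.
\end{lem}

\begin{proof}
Put $\pi_{i}\coloneqq2q_{a_{i}}/d$. Since $q_{a_{0}}\geq q_{a_{i}}$, a draw from
$q$ can be generated as follows. With probability $\pi_{i}$, we toss a fair
coin between $a_{0}$ and $a_{i}$; with the remaining probability, we draw from
a residual distribution. Let $K_{i}$ be the number of tosses of the $i$-th kind
among the $n$ draws. Condition on everything except the outcomes of the tosses.
The $v_{i}$ are linearly independent, and
$\binom{K}{j}2^{-K}\leq(1+K)^{-1/2}$ for all $j$ and $K$. Hence
$Q\{\bW=w\}\leq\IE\prod_{i}(1+K_{i})^{-1/2}$. With
$\mathcal{I}\coloneqq\{i:m_{i}\geq1\}$, the multinomial theorem gives
\[
\IE\prod_{i\in\mathcal{I}}\frac{\pi_{i}}{1+K_{i}}\leq\frac{n!}{(n+|\mathcal{I}|)!}\leq n^{-|\mathcal{I}|}.
\]
By the Cauchy-Schwarz inequality,
$Q\{\bW=w\}\leq\prod_{i\in\mathcal{I}}(d/(2m_{i}))^{1/2}$, which implies the
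first claim.

For $a\in A'$, put $l_{a}\coloneqq\ln(q_{a}/p_{a})$. The inequality
$\sum_{a}(\sqrt{q_{a}}-\sqrt{p_{a}})^{2}\leq D(q\|p)$ yields
\[
\sqrt{q_{a}}\min\{1,|l_{a}|\}\leq3\sqrt{q_{a}}\,|1-e^{-l_{a}/2}|\leq3\sqrt{D(q\|p)}.
\]
If $m_{i}>0$, then $\gamma_{i}=l_{a_{i}}-l_{a_{0}}$, and the second claim
follows from $q_{a_{i}}\leq q_{a_{0}}$.
\end{proof}

In Section \ref{sec:main}, a small value of $\sigma$ forced the estimate to be
near one of three points. The next lemma plays the same role.

\begin{lem}\label{lem:near}
Let $k$ be the number of indices $i$ with $\sqrt{m_{i}}>dE\sigma$. Let $H$ be
the set of points of $A$ in the affine hull of $a_{0},\ldots,a_{k}$, and let
$\bar{p}\coloneqq p(\,\cdot\,|H)$. Then
\[
|nq_{a}-n\bar{p}_{a}|\leq B\sigma\sqrt{nq_{a}},\qquad a\in A.
\]
\end{lem}

\begin{proof}
If $a\notin H$, then $\bar{p}_{a}=0$ and $nq_{a}\leq m_{k+1}\leq(dE\sigma)^{2}$,
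so the claim holds.

The points $a_{0},\ldots,a_{k}$ lie in $A'$, and hence $H\subset A'$. For
$i\leq k$, the definition of $\sigma$ gives
$|\gamma_{i}|\leq\sigma/\sqrt{m_{i}}<1/(dE)$. By (\ref{eq:greedy}), every
$a\in H$ satisfies
\[
|\langle\theta,a-a_{0}\rangle|\leq\min\bigl\{1,dE\sigma/\sqrt{nq_{a}}\bigr\}.
\]
Put $\alpha\coloneqq q_{a_{0}}/p_{a_{0}}$, so that
$\alpha p_{a}=q_{a}e^{-\langle\theta,a-a_{0}\rangle}$ on $H$. Using
$q_{a_{0}}\geq1/|A|$, we obtain for $a\in H$
\[
|nq_{a}-n\alpha p_{a}|\leq B\sigma\sqrt{nq_{a}},\qquad
\bar{p}_{a}\leq p_{a}/p_{a_{0}}\leq e|A|q_{a}.
\]
We sum the first inequality over $H$ and add the bounds for $a\notin H$. This
gives $|n-n\alpha p(H)|\leq B\sigma\sqrt{n}$. Therefore, for $a\in H$,
\[
|n\alpha p_{a}-n\bar{p}_{a}|=\bar{p}_{a}\,|n\alpha p(H)-n|\leq B\sigma\sqrt{nq_{a}},
\]
and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inter}]
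\leavevmode
\begin{enumerate}
\item The \emph{type} of $w$ consists of the points $a_{0},\ldots,a_{d}$, the
number $k$, an index $i_{*}$ attaining the maximum in the definition of
$\sigma$, and the number $s\in\{1,2,4,\ldots\}$ with $s\leq\sigma<2s$. The type
determines $\bar{p}$. Fix a type and an integer $j\geq0$, and let $\mathcal{W}$
be the set of all $w$ of this type with $\lfloor F(w)\rfloor=j$. We claim that
\begin{equation}
\sum_{w\in\mathcal{W}}\prod_{i=1}^{d}(1+m_{i})^{-1/2}\leq B^{d}s^{d-2}.\label{eq:count}
\end{equation}
Write $w=na_{0}+\sum_{i}z_{i}v_{i}$, so that $z_{i}=\sum_{a}nq_{a}c_{ai}$, and
put $\bar{z}_{i}\coloneqq\sum_{a}n\bar{p}_{a}c_{ai}$. By (\ref{eq:greedy}) and
Lemma \ref{lem:near},
\begin{equation}
|z_{i}|\leq Bm_{i},\qquad|z_{i}-\bar{z}_{i}|\leq Bs\sqrt{m_{i}},\qquad
\bigl|\sqrt{m_{i}}-\sqrt{n\bar{p}_{a_{i}}}\bigr|\leq Bs.\label{eq:box}
\end{equation}
We split $\mathcal{W}$ into classes by fixing the numbers
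$t_{i}\in\{1,2,4,\ldots\}$ with $t_{i}\leq\sqrt{1+m_{i}}<2t_{i}$, as well as the
coset of $w$ modulo the lattice generated by $v_{1},\ldots,v_{d}$. There are at
most $E$ cosets. Within a class, each $z_{i}$ is fixed modulo 1. By
(\ref{eq:box}), it takes at most $Bt_{i}\min\{t_{i},s\}$ values.

In the direction $i_{*}$ we can do better. If $s\geq2$, then
$\sqrt{m_{i_{*}}}\min\{1,|\gamma_{i_{*}}|\}\geq s/2$, so
\[
t_{i_{*}}\geq s/4,\qquad|\gamma_{i_{*}}|\geq s/(4t_{i_{*}}).
\]
Let $w$ and $w+uv_{i_{*}}$, $u>0$, be members of the class at which
$\gamma_{i_{*}}$ has the same sign. We apply (\ref{eq:subgrad}) at the first
point if the sign is positive, and at the second if it is negative. The two
values of $F$ differ by less than 1, so $u\leq4t_{i_{*}}/s$. Hence, once the
other coordinates are fixed, $z_{i_{*}}$ takes at most
$2(1+4t_{i_{*}}/s)\leq Bt_{i_{*}}/s$ values. For $s=1$, this count is already
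known, and $t_{i_{*}}\geq s/4$ is trivial. Consequently, a class contributes at
most
\[
B^{d}s^{-1}\prod_{i\neq i_{*}}\min\{t_{i},s\}
\]
to the sum in (\ref{eq:count}).

By the last inequality in (\ref{eq:box}), $\sqrt{1+m_{i}}$ lies in an interval
of length $Bs$ determined by the type. So at most $B$ values $t_{i}\geq s/4$
occur. In particular, $t_{i_{*}}$ takes at most $B$ values, and for each other
$i$ the sum of $\min\{t_{i},s\}$ over the occurring $t_{i}$ is at most $Bs$.
This proves (\ref{eq:count}).

Apart from $s$, there are at most $d(d+1)|A|^{d+1}\leq B^{d}$ choices of type.
By Lemma \ref{lem:local}, $s\leq7\sqrt{1+j}$. As $d\geq3$, the sum of $s^{d-2}$
over these powers of 2 is at most twice its largest term. Combining
(\ref{eq:atom2}), Lemma \ref{lem:local}, and (\ref{eq:count}), we obtain
\[
\IP\{\lfloor F(\bW)\rfloor=j\}\leq B^{d}(1+j)^{d/2-1}e^{-j}.
\]
We sum over $j=\lfloor nr\rfloor+l$, $l\geq0$, and use $1+j\leq(1+nr)(1+l)$ and
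$\sum_{l}(1+l)^{d/2}e^{-l}\leq(Cd)^{d}$. Since $B^{d}\leq\bar{N}^{CM^{4}}$, the
statement follows.

\item By Theorem \ref{thm:closure}, $\IP\{F(\bW)\geq x\}$ converges as
$n\to\infty$ to $\IP\{\chi_{d}^{2}\geq2x\}$, which is at least
$x^{d/2-1}e^{-x}/\Gamma(d/2)$. Letting $x\to\infty$ rules out any smaller
exponent.

\item The $n$ observed values of
$\boldsymbol{S}\coloneqq(S_{1},\ldots,S_{M})$ span a subspace $\mathcal{L}$ of
dimension at most $n$. For $v\perp\mathcal{L}$, the expectation of
$\langle v,\boldsymbol{S}\rangle^{2}$ under $\hat{\IP}$ equals its sample mean,
which is 0. Hence $\hat{\IP}\{\boldsymbol{S}\in\mathcal{L}\}=1$. On
$\mathcal{L}$, some $M-n$ coordinates are functions of the other $n$. Under
$\IP_{0,\bN}$, the coordinates are independent, and their atoms have mass at
most $N^{-1/2}$. Thus
\[
D(\hat{\IP}\|\IP_{0,\bN})\geq-\ln\IP_{0,\bN}\{\boldsymbol{S}\in\mathcal{L}\}
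\geq\tfrac12(M-n)\ln N,
\]
and $n(M-n)=\lfloor M^{2}/4\rfloor$.\qedhere
\end{enumerate}
\end{proof}

\section{Confidence Regions for Optimal Weights in a Two-Tier Voting System}\label{sec:weights}

Suppose that each of $M$ independent groups sends one delegate to a council.
Minimising the mean squared difference between the weighted council vote and
the popular vote leads to the weights
$w_{\lambda}(\bbeta)\coloneqq\IE_{\beta_{\lambda},N_{\lambda}}|S_{\lambda}|$
(see \cite{Kirsch} and \cite[Section 7]{BMST}). These weights have to be chosen
jointly, so a simultaneous error bound is needed.

For $\alpha\in(0,1)$, define $x_{\alpha}$ by
$\IP\{\chi_{M}^{2}\geq2x_{\alpha}\}=\alpha$, and let
\[
\mathcal{C}_{\alpha}\coloneqq\bigl\{\bb\in\IR^{M}\,\big|\,
nD(\IP_{\hat{\bbeta}_{\bN},\bN}\|\IP_{\bb,\bN})<x_{\alpha}\bigr\}
\]
be the usual likelihood ratio region. Theorem \ref{thm:main} controls its level
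for every $n$ and $\alpha$, however large the groups are.

\begin{cor}
Let $M\geq3$, $\bbeta\geq0$, and
$\varepsilon\coloneqq\max_{\lambda}\sqrt{g_{\lambda}(1+x_{\alpha})/n}$. With
probability at least $1-(1+C\varepsilon)^{M}\alpha$, we have
$\bbeta\in\mathcal{C}_{\alpha}$, and hence
\[
\inf_{\mathcal{C}_{\alpha}}w_{\lambda}\leq w_{\lambda}(\bbeta)\leq
\sup_{\mathcal{C}_{\alpha}}w_{\lambda}\qquad\textup{for all }\lambda.
\]
\end{cor}

\begin{proof}
The probability of $\bbeta\notin\mathcal{C}_{\alpha}$ is
$\Pi_{\bbeta,\bN}(n,r)$ with $r\coloneqq x_{\alpha}/n$. If $\varepsilon\leq c$,
we apply statement 3 of Theorem \ref{thm:main}. Otherwise
$1+r\leq C\varepsilon^{2}$, and statement 1 together with (\ref{eq:chi}) gives
$\Pi_{\bbeta,\bN}(n,r)\leq C^{M}(1+r)^{M/2}\alpha\leq(C\varepsilon)^{M}\alpha$.
\end{proof}

\appendix
\section*{Appendix}

This appendix states the known results used above. In the first two,
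$\xi_{1},\xi_{2},\ldots$ are i.i.d.\ real random variables and
$T_{n}\coloneqq\xi_{1}+\cdots+\xi_{n}$.

\begin{thm}[Berry-Esseen; see \cite{Petrov}]\label{thm:BE}
If $\IV\xi_{1}>0$ and $\IE|\xi_{1}|^{3}<\infty$, then
\[
\sup_{z\in\IR}\left|\IP\left\{\frac{T_{n}-\IE T_{n}}{\sqrt{\IV T_{n}}}\leq z\right\}-\Phi(z)\right|
\leq\frac{C\,\IE|\xi_{1}-\IE\xi_{1}|^{3}}{\sqrt{n}\,(\IV\xi_{1})^{3/2}}.
\]
\end{thm}

\begin{thm}[Esseen \cite{Esseen}; see also \cite{Petrov}]\label{thm:esseen}
For every $a\in\IR$,
\[
\IP\{a\leq T_{n}\leq a+1\}\leq C\bigl(n\,\IE\min\{1,(\xi_{1}-\xi_{2})^{2}\}\bigr)^{-1/2}.
\]
\end{thm}

\begin{thm}[Finite exponential families; see \cite{BN78,Wilks}]\label{thm:closure}
Let $A$ be a finite set which affinely spans $\IR^{d}$, and let $p$ be a
strictly positive probability vector on $A$. For $y$ in the convex hull of $A$,
let $A'$ be the set of points of $A$ in the smallest face containing $y$. There
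is a unique probability vector $q$ with mean $y$ which is supported on $A'$ and
is proportional there to $p_{a}e^{\langle\theta,a\rangle}$ for some
$\theta\in\IR^{d}$. As $y$ varies, these vectors form the closure of the
exponential family generated by $p$. If $y$ is the mean of $n$ independent
draws from $p$, then $q$ maximises the likelihood over this closure, and
$2nD(q\|p)$ converges in distribution to $\chi_{d}^{2}$ as $n\to\infty$.
\end{thm}

\end{document}
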